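# Enforcing All Path-Block-Cycle Inequalities to Any Fixed Additive Tolerance in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-block-cycle (PBC) inequalities supply many facets of the node-capacitated multicut polytope, but their use as cutting planes has depended on heuristics. We show, for unit node weights, that the entire class can be enforced to any fixed additive tolerance $\varepsilon>0$ in deterministic quasi-polynomial time. Given a point, the algorithm either cuts it off by a valid inequality, which need not be a PBC inequality, or certifies that no PBC inequality is violated by more than $\varepsilon$. The number of cycles, the number of common nodes and the path lengths are unrestricted.

We also show that both usual routes to such a result fail for small $\varepsilon$. Separation of the PBC inequalities themselves is NP-hard, even with a constant additive gap, and linear extended formulations that imply them within $\varepsilon$ have exponential size in the worst case. The algorithm also applies to the rounded capacity inequalities of vehicle routing with polynomially bounded integer demands.

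*Keywords:* graph partitioning, polyhedral combinatorics, separation, extended formulations

*2020 MSC:* 90C27, 90C57

## 1. Introduction

A class of strong inequalities helps to solve a graph partitioning problem only if the bound that it provides can be computed. This paper treats that question for the path-block-cycle (PBC) inequalities.

The first such inequalities are due to De Souza & Laurent [8], and the general class to Ferreira *et al.* [11]. Sørensen [26] characterized the facets that arise from PBCs with two common nodes, and strengthened the inequalities when the PBC is large. He closes with the separation problem, which had been believed NP-hard since the computational study [12], and concludes that one has to resort to heuristics.

We confirm the hardness. Our main result is that the bound of all PBC inequalities can nevertheless be attained in quasi-polynomial time, up to any fixed additive tolerance in each inequality.

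The rest of this section gives definitions, results and related work. Section 2 introduces a relaxation whose constraints depend on the fractional solution, and shows how to compute with it. Section 3 proves a rounding property of this relaxation. Section 4 applies that property to PBC inequalities and to vehicle routing. Section 5 contains the lower bounds, and Section 6 some open questions.

### 1.1. The polytope and the PBC inequalities

Let $K_n=(V_n,E_n)$ be the complete graph on $V_n=\{1,\dots,n\}$, and let $1\le b<n$. The *node-capacitated multicut polytope* $\mathrm{NCMC}_b(K_n)$ is the convex hull of the incidence vectors of multicuts whose shores have at most $b$ nodes. These vectors are the binary solutions of

$$y_{uv}+y_{vw}\ge y_{uw}\qquad(u,v,w\in V_n),\tag{1}$$

$$\sum_{v\in V_n}y_{uv}\ge n-b\qquad(u\in V_n),\tag{2}$$

where $y_{vv}=0$. Every cycle $C$ on more than $b$ nodes gives a valid *cycle inequality*

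$$y(C)\ge2.\tag{3}$$

A PBC $G=(V,E)\subseteq K_n$ with $r\ge2$ cycles has a cyclically ordered set $I=\{i_1,\dots,i_t\}$ of $t\ge2$ *common nodes*. Each common node is joined to the next by a *block* of $r$ paths. The sets of inner nodes of these $rt$ paths may be empty, and they partition $V\setminus I$. Denote them by $Q^1,Q^2,\dots$ in order of nonincreasing size. If $a_e$ counts the paths through edge $e$, then

$$a^Ty\ge2r\tag{4}$$

is valid exactly when

$$|V|-\sum_{j=1}^{r-1}|Q^j|\ge b+1;\tag{5}$$

see [11] or [26, Proposition 4]. By a *PBC inequality* we mean (4) under condition (5).

The *strengthened PBC inequalities* of [26] concern the following case. We have $t=2$, and $r$ of the paths have exactly $\ell\ge2$ inner nodes. The other $r$ paths have at most $\ell$ inner nodes, and $r'\ge1$ of them have at least one. Moreover, $|V|=b+1+(r-1)\ell>2b$. With $\bar r=\lfloor(b-1)/\ell\rfloor+1$, the inequality is

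$$y(E\setminus\{i_1i_2\})+(\bar r-r')\,y_{i_1i_2}\ge2r.\tag{6}$$

A point satisfies one of these inequalities *within* $\varepsilon$ if the left-hand side is at least $2r-\varepsilon$.

### 1.2. Results

**Theorem 1.** *Let $\varepsilon\in(0,1)$ be rational. Each of the following tasks can be solved deterministically in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$ times a polynomial in the input length.*

- *Given $y^*\in\mathbb Q^{E_n}$, either find an inequality that is valid for $\mathrm{NCMC}_b(K_n)$ and violated by $y^*$, or assert correctly that $y^*$ satisfies all PBC inequalities (4) and all inequalities (6) within $\varepsilon$.*
- *Given $w\in\mathbb Z^{E_n}$, find $y\in[0,1]^{E_n}$ that satisfies (1) and (2), satisfies all these inequalities within $\varepsilon$, and has $w^Ty\le\min\{w^Ty':y'\in\mathrm{NCMC}_b(K_n)\}$.*

The next theorem explains why the algorithm can neither search for violated PBC inequalities nor solve one fixed extended formulation.

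**Theorem 2.**

*(a) There is $\varepsilon_0>0$ such that it is NP-hard to distinguish points that satisfy all PBC inequalities from points that violate one by at least $\varepsilon_0$. This holds for $b=n-2$ and points in $[0,1]^{E_n}$ that satisfy (1)–(3).*

*(b) Fix $\varepsilon\in[0,1)$, and let $n=4r+2$ and $b=2r+3$. Suppose that a convex set contains $\mathrm{NCMC}_b(K_n)$ and satisfies within $\varepsilon$ all facet-defining PBC inequalities with two common nodes. Then each of its linear or semidefinite extended formulations has size $2^{\Omega(n)}$.*

Part (b) is a reduction to lower bounds for matchings. Its semidefinite case relies on the recent preprint [21].

Our method has a second application. In capacitated vehicle routing, customers have positive integer demands $q_v$, and vehicles have integer capacity $\ell$. The edge vector $\xi$ of every feasible solution satisfies the *rounded capacity inequalities* $\xi(\delta(S))\ge2\lceil q(S)/\ell\rceil$ for all customer sets $S$. Their separation is NP-hard [9], and heuristics for it are still being developed [20]. Tractable relaxations of the problem are compared in [19].

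**Theorem 3.** *Let $Q\ge 2$ be the total demand and let $\varepsilon\in(0,1)$ be rational. Given a rational point $\xi^*$, one can either separate it from the convex hull of the feasible solutions, or assert correctly that it violates no rounded capacity inequality by more than $\varepsilon$. The time is $2^{(\varepsilon^{-1}\log Q)^{O(1)}}$ times a polynomial in the input length.*

We know of no earlier subexponential algorithm with the guarantee of Theorem 1 or Theorem 3.

### 1.3. Related work

The closest general results are the extended formulations of Bienstock & Zuckerberg [4], Bazzi *et al.* [3], and Fiorini *et al.* [13]. They imply large classes of inequalities, exactly or approximately, without separating them. The latter two rest on the communication games of Karchmer & Wigderson [17], from which we also borrow the idea of locating a crossing arc by repeated halving.

The size bounds in [4, 13] are exponential in the pitch of the inequalities, which for (4) can be $2r=\Theta(n)$. Such constructions lead to approximations with a fixed *relative* error; see also [10] for packing problems. By Theorem 2(b), no linear formulation of subexponential size achieves a small additive error in our setting. Matchings show a similar gap between algorithms [22] and formulations [24], but there the inequalities themselves can be separated efficiently.

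We use Sherali–Adams functionals [25], the ellipsoid method with an incomplete separation oracle as in Carr *et al.* [7], and hierarchical decompositions of metrics [1, 2]. The main new ingredient is Lemma 6. It shows that disjunctions chosen from the metric of the current fractional solution suffice to locate a crossing arc of *any* integer flow, although the algorithm never sees that flow.

## 2. Certified states

In this section and the next, $N$ is a sufficiently large integer, and

$$h=\lceil\log_2N\rceil+1,\qquad k=3h+5,\qquad L=64h^3.$$

We consider binary variables $x_u$, $u\in\Omega$, with $|\Omega|\le N$. Polynomials are reduced by $x_u^2=x_u$, and *quadratic* means of degree at most two. A *conjunction* is a possibly empty product of literals $x_u$ or $1-x_u$.

### 2.1. States and hierarchies

A *system* $\mathcal C$ is a list of inequalities $p\ge0$, where each $p$ has degree at most four and integer coefficients bounded by $N^{O(1)}$. An equation is stored as two inequalities.

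**Definition 1.** A *state* for $\mathcal C$ is a rational linear functional $\mu$ on the polynomials of degree at most $k$ such that

- $\mu[1]=1$, and $\mu[C]\ge0$ for every conjunction $C$ of at most $k$ literals;
- $\mu[pC]\ge0$ for every inequality $p\ge0$ in $\mathcal C$ and every conjunction $C$ of at most two literals.

Evaluation at a binary solution $x$ of $\mathcal C$ is a state, denoted by $\mu_x$. On any $k$ variables, a state is the expectation under a probability distribution. Hence it satisfies every inequality in $k$ variables that holds for all binary assignments. Here we may disregard assignments that satisfy a *forbidden* conjunction $C$ in those variables, meaning that $\mathcal C$ contains $-C\ge0$.

A polynomial $q$ is *recorded with value* $z$ if $\mathcal C$ contains the equation $q=z$. Then $-q$ is recorded too, and $\mu[qg]=z\mu[g]$ for all quadratic $g$.

For an arc $e=(u,v)$ on $\Omega$, put

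$$e^+=x_u(1-x_v),\qquad e^-=x_v(1-x_u),\qquad\Delta(e)=e^++e^-.$$

Thus $e^+-e^-=x_u-x_v$. A state defines a pseudometric $\rho(e)=\mu[\Delta(e)]$ with values in $[0,1]$. We extend $\Delta$ and $\rho$ additively to multisets of pairs.

A *hierarchy* is a sequence of successively finer partitions of $\Omega$ with levels $0,\dots,h+1$. Level $0$ is $\{\Omega\}$, level $h+1$ consists of singletons, and the parts at level $i$ have diameter at most $2^{-i}$. The parts at levels $1,\dots,h+1$ are its *clusters*; equal sets at different levels are different clusters.

A cluster $U$ at level $i$ has $\operatorname{len}(U)=2^{1-i}$. Its *link* $e_U$ is the arc from the first element of $U$ to the first element of its parent. Note that $\rho(e_U)\le\operatorname{len}(U)$. Given a multiset of pairs, $\operatorname{load}(U)$ counts the pairs with exactly one end in $U$.

The following lemma is a standard construction [1, 2] in the form that we need.

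**Lemma 4.** *Given $\rho$, one can list hierarchies in polynomial time such that, for every multiset $F$ of at most $N$ pairs, some listed hierarchy satisfies*

$$\sum_U\operatorname{len}(U)\operatorname{load}(U)\le L(\rho(F)+1).\tag{7}$$

*Proof.* Fix $i\in\{1,\dots,h\}$ and put $\sigma=2^{-i}/(4h)$. We cover $\Omega$ by *cores* in phases. A phase starts with the set $A$ of uncovered elements. Pick $u\in A$ and the least $R\in\{0,2\sigma,4\sigma,\dots\}$ such that the ball of radius $R+2\sigma$ around $u$ in $A$ has at most twice as many elements as the ball of radius $R$. Make the smaller ball a core, delete the larger ball from $A$, and repeat until $A$ is empty.

We have $R\le2\sigma(h-1)$, and cores of the same phase are more than $2\sigma$ apart. Each phase covers at least half of the uncovered elements, so there are at most $h$ phases.

For $\tau\in[0,1]$, assign each element to the first core within distance $\tau\sigma$. The resulting parts have diameter at most $2^{-i}$. In each phase, at most two cores are within distance $\sigma$ of an end of a given pair $e$. For uniformly random $\tau$, the pair is therefore separated with probability at most $2h\rho(e)/\sigma=8h^22^i\rho(e)$.

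Use the same $\tau$ for all $i$, and let level $i$ be the common refinement of the first $i$ partitions. It separates $e$ with probability at most $16h^22^i\rho(e)$. Thus each of the levels $1,\dots,h$ contributes at most $64h^2\rho(F)$ to the expected left-hand side of (7). The last level contributes at most $2N2^{-h}\le1$. Finally, the hierarchy changes at only polynomially many values of $\tau$, so all outcomes can be listed. □

### 2.2. Tests and certification

A *demand* is a linear form $d=\sum d_ux_u$ with integer coefficients such that $\sum d_u=0$ and $\sum|d_u|\le N$. We write $d(U)=\sum_{u\in U}d_u$. Place $d_u$ *sources* at $u$ if $d_u>0$, and $-d_u$ *sinks* if $d_u<0$. A *pairing* of $d$ is a bijection from the sources to the sinks. We also regard it as a multiset of arcs on $\Omega$.

A system $\mathcal C$ and a state $\mu$ determine the following *tests*. The hierarchies are those listed by Lemma 4 for the pseudometric of $\mu$, and ties are broken by fixed rules.

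**(T1)** Every demand $d-z\theta$, where $d$ is a recorded demand, $z$ is an integer with $|z|\le N$, and $\theta$ is a recorded linear form or a difference $x_u-x_v$.

**(T2)** For every recorded demand, the polynomial $\Delta(M)$, where $M$ is a pairing that minimizes $\rho(M)$.

**(T3)** For every recorded $\Delta(M)$ with $|M|\le N$ and every hierarchy, the polynomial

$$q=\sum_Uw_U\Delta(e_U),\qquad w_U=1+\left\lfloor\frac{2^h\operatorname{mass}(U)}{\operatorname{len}(U)}\right\rfloor.$$

Here $\operatorname{mass}(U)$ is the total $\rho$-length of the pairs of $M$ with at least one end in $U$.

**(T4)** For every recorded demand $d$, every $\ell\in\{1,\dots,N\}$ and every hierarchy, the linear form $\sum_U\lfloor d(U)/\ell\rceil(e_U^+-e_U^-)$. Here $\lfloor\cdot\rceil$ denotes a nearest integer.

**(T5)** A list of integer linear forms with coefficients bounded by $N$, computed from $\mu$ in polynomial time. This list depends on the application.

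The tests are quadratic, and they can be computed in polynomial time. Each takes only $N^{O(1)}$ integer values on binary points.

**Definition 2.** Every state is *$0$-certified*. For $j\ge1$, a state $\mu$ for $\mathcal C$ is *$j$-certified* if the following hold after all functionals are restricted to quadratic polynomials.

(a) For every conjunction $C$ of at most $k-2$ literals with $\mu[C]>0$, the functional $g\mapsto\mu[Cg]/\mu[C]$ is a convex combination of $(j-1)$-certified states for $\mathcal C$.

(b) For every test $q$ of $(\mathcal C,\mu)$, the functional $\mu$ is a convex combination of $(j-1)$-certified states for the systems $\mathcal C\cup\{q=z\}$, $z\in\mathbb Z$.

Since the tests depend on $\mu$, this definition does not describe one fixed extended formulation. We can still compute with it.

**Proposition 5.** *Let $\mathcal C$ have $N^{O(1)}$ inequalities, let $j\ge1$, and let $g_1,\dots,g_p$ be rational quadratic polynomials. In time $2^{(j\log N)^{O(1)}}$ times a polynomial in the input length, one can find either*

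- *a convex combination $\mu$ of $j$-certified states with $\mu[g_i]\ge0$ for all $i$; or*
- *multipliers $\lambda_i\ge0$ with $\sum\lambda_ig_i(x)\le-1$ for every binary solution $x$ of $\mathcal C$.*

*Proof.* Represent a functional by its values on monomials. Let $m=N^{O(\log N)}$ bound the number of unknowns in each linear system below. Put $\beta_j=m^{c(j+1)}$ for a sufficiently large constant $c$.

We construct recursively a routine $\mathrm{Sep}_j(\mathcal C,\nu)$. It either asserts correctly that $\nu$ lies in the cone generated by the $j$-certified states, or returns an integer vector $\alpha$ such that

$$\alpha^T\nu<0,\qquad\|\alpha\|_1\le2^{\beta_j},\qquad\alpha^T\mu_x\ge0\ \text{ for all binary solutions }x\text{ of }\mathcal C.$$

*Step 1: shortening the input.* Put $R=3\cdot2^{\beta_j}$ and assume that $\nu\ne0$. The decomposition algorithm of Frank & Tardos [14] writes, in polynomial time, $\nu=\sum_{i=1}^s\lambda_iv_i$ with $s\le m$, $\lambda_i>0$ and nonzero integer vectors $v_i$, where

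$$\|v_i\|_\infty\le2^{m^2+m}R^m,\qquad\lambda_i\le\frac{\lambda_{i-1}}{R\|v_i\|_\infty}\quad(i\ge2).$$

Let $\omega_1=1$, $\omega_i=\omega_{i-1}/(R\|v_i\|_\infty)$, and $\nu^i=\sum_{l\le i}\omega_lv_l$. The ratios $\lambda_i/\omega_i$ are nonincreasing, so $\nu$ is a nonnegative combination of the $\nu^i$.

For integer $\alpha$ with $\|\alpha\|_1\le R/3$, the first nonzero term of $\sum_l\lambda_l\alpha^Tv_l$ outweighs all later terms together. The same holds with $\omega_l$ in place of $\lambda_l$. Hence $\alpha^T\nu^i<0$ implies $\alpha^T\nu<0$. It suffices to treat the vectors $\nu^i$, whose encoding lengths are polynomial in $m$ and $\beta_j$.

*Step 2: checking one vector.* If $\nu^i$ violates one of the homogeneous inequalities of Definition 1, return that inequality. Otherwise $\nu^i$ is zero or a positive multiple of a state $\mu$. For $j=0$, nothing remains to check.

For $j\ge1$, compute the tests of $\mu$. Each condition of Definition 2 asks for vectors in cones of $(j-1)$-certified states that satisfy certain linear equations. These equations have coefficients $0,\pm1$, and their right-hand sides are linear in $\mu$. Run the ellipsoid algorithm for nonemptiness of rational polyhedra [16, Section 6.4], using the equations and $\mathrm{Sep}_{j-1}$ as its oracle. If a queried point passes all checks, the condition holds, and we end that run.

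Otherwise the run is a legitimate run for the polyhedron defined by the equations and the returned inequalities, and it proves that this polyhedron is empty. Now replace $\mu$ by $\mu_x$, for a binary solution $x$. The system becomes feasible: use $C(x)\mu_x$ in case (a), and put $\mu_x$ in the cone with $z=q(x)$ in case (b). Farkas' lemma therefore gives the required $\alpha$.

Take the Farkas multipliers from a minimal infeasible subsystem. By Cramer's rule, they can be chosen as subdeterminants of a matrix that does not involve $\mu$. Thus $\log_2\|\alpha\|_1\le m^{O(1)}\beta_{j-1}\le\beta_j$. If all conditions hold for all $\nu^i$, the routine asserts membership.

Each call makes a number of recursive calls that is polynomial in $m$ and $\beta_j$, on inputs of polynomial length in these parameters. The total time is $m^{O(j^2)}$ times a polynomial in the input length.

Finally, apply the same ellipsoid argument to the system $\nu[1]=1$, $\nu[g_i]\ge0$, with oracle $\mathrm{Sep}_j$. □

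## 3. Rounding of flows

If $D$ units of flow leave a set on arcs of capacity $\ell$, then at least $\lceil D/\ell\rceil$ arcs leave the set. We show that certified states respect this fact up to a small additive error.

### 3.1. Strategies

Definition 2 provides two kinds of random *moves* from a $j$-certified state $\mu$ to a $(j-1)$-certified state.

- To *record* a test $q$, choose a state from the convex combination in (b), with probability equal to its weight. The recorded value has expectation $\mu[q]$.
- To *observe*, take conjunctions $C_i$ of at most $k-2$ literals and weights $\lambda_i\ge0$ such that $\mu[g\sum\lambda_iC_i]=\mu[g]$ for all quadratic $g$. Choose $i$ with probability $\lambda_i\mu[C_i]$, and then a state from the convex combination in (a) for $C_i$.

The condition for an observation holds if $\sum\lambda_iC_i=1$. It also holds if this sum is $(q+z')/(z+z')$, where $q$ is recorded with value $z$ and $z+z'>0$.

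A *strategy* makes a bounded number of adaptively chosen moves. It can be started at any $j$-certified state with $j$ at least this number. Its final state $\nu$ satisfies

$$\mathbb E\,\nu[g]=\mu[g]\qquad(g\text{ quadratic}).\tag{8}$$

Recorded equations persist. A conjunction is *fixed* if the state gives each of its literals the value $1$. An observed conjunction becomes fixed, and by (8) it stays fixed.

Strategies are used only in proofs. They may therefore depend on a flow or a PBC that is unknown to the algorithm.

### 3.2. Locating a crossing arc

A *flow* $f$ is a multiset of arcs on $\Omega$ with nonnegative integer values $f_e$. Its *size* is $\sum f_e$, and its *divergence* is the linear form $\sum f_e(e^+-e^-)$.

**Lemma 6.** *Let $f$ be a flow of size at most $N/2$ whose divergence $d$ is recorded with value $D\ge1$. Mark any subset of its arcs, put $Y=\sum_{e\text{ unmarked}}f_ee^+$, and let $0<\eta\le1/2$. There is a strategy with $(h/\eta)^{O(1)}$ moves that, with probability at least $1-\eta$, reaches a state $\nu$ in which $e^+$ is fixed for some marked arc $e$, or $\nu[Y]\ge(1-\eta)D$.*

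*Proof.* Decompose $f$ into paths and cycles of value one. This gives a pairing $\pi$ of $d$ and, for each source $s$, a path from $s$ to $\pi(s)$. Each arc $e$ lies on at most $f_e$ of these paths.

We write $\mu$ and $\rho$ for the current state and its pseudometric. Every pairing $\pi'$ of $d$ satisfies

$$\sum_s\mu[x_s(1-x_{\pi'(s)})]=\frac{\rho(\pi')+D}{2},\qquad\rho(\pi')\ge D.\tag{9}$$

We maintain a pairing $M$ for which $\Delta(M)$ is recorded, with value $m$. The first such pairing comes from (T2). By (9), $1\le m\le N/2$.

*Shortcuts.* Let $Z$ be a set of sources, and call the other sources *active*. The *walk* of an active source $s$ starts along the path of $s$. Whenever a path ends at a sink $M(s')$ with $s'\in Z$, the walk jumps to $s'$ and follows the path of $s'$. Since $M^{-1}\pi$ is a permutation, some path eventually ends at a sink $M(s')$ with $s'$ active. The walk stops there, and we call this sink $\pi_Z(s)$.

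For $s\in Z$, put $\pi_Z(s)=M(s)$. Then $\pi_Z$ is a pairing. Together, the walks use each path and each jump at most once, so each walk has at most $N$ steps.

Associate a decision tree with each active $s$. It reads $x_s$ and $x_{\pi_Z(s)}$, and stops unless their values are $1$ and $0$. If they are, it repeatedly halves the walk, keeping a part that starts with value $1$ and ends with value $0$, until one step remains. Its leaves are conjunctions of at most $h+2$ literals, and their sum is $1$. Let $G_s$ be the sum of the leaves at which the remaining step is a marked arc. Put

$$G_Z=\sum_{s\notin Z}G_s,\qquad\Phi_Z=\sum_{s\in Z}\Delta(s,M(s)).$$

**Claim 1:** $(\rho(\pi_Z)+D)/2\le\mu[G_Z+Y+\Phi_Z]$.

Apply (9) to $\pi_Z$. The term of an active source is the sum of its leaves that end with a single step $e$, and such a leaf has value at most $\mu[e^+]$. Marked arcs thus contribute $\mu[G_Z]$, and unmarked arcs contribute at most $\mu[Y]$. For $s\in Z$, its own term and the jump to $s$ together contribute at most $\rho(s,M(s))$. This proves the claim.

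Call $B>0$ a *budget* for $Z$ if, at the current state and every later state $\nu$, a single observation fixes $e^+$ for some marked $e$ with probability at least $\nu[G_Z]/B$. For example, $N$ is a budget for $\emptyset$: choose a source uniformly and observe a leaf of its tree.

Set $\gamma=\eta/(512h)$ and $T=8L(2h+3)/\gamma$.

**Claim 2:** Let $c=\rho(\pi_Z)$. There are a set $Z'\supseteq Z$, a test $q$ and a number $\lambda>0$ such that

$$\mu[\Phi_{Z'}-\Phi_Z]\le\gamma m,\qquad\lambda\mu[q]\le T(c+m)/4.$$

Once $q$ is recorded with value $z$, the number $\lambda z$ is a budget for $Z'$.

Apply Lemma 4 to the multiset union of $\pi_Z$ and $M$. Since $m\ge1$, we obtain a hierarchy with $\sum_U\operatorname{len}(U)\operatorname{load}(U)\le2L(c+m)$. Let $q$ be its test (T3) for $M$, and put

$$\lambda=\frac{2L(c+m)}{2^h\gamma m}.$$

We have $\sum_U\operatorname{mass}(U)\le2(h+1)m$ and $\sum_U\operatorname{len}(U)\le2N\le2^h$. Hence $\mu[q]\le2^h(2h+3)m$, which gives the second inequality.

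Call $U$ *overloaded* if $\operatorname{load}(U)>\lambda w_U$. Form $Z'$ by adding every $s$ for which $s$ or $M(s)$ lies in an overloaded cluster. Then

$$\mu[\Phi_{Z'}-\Phi_Z]\le\sum_{U\text{ overloaded}}\operatorname{mass}(U)\le\sum_U\frac{\operatorname{len}(U)\operatorname{load}(U)}{\lambda2^h}\le\gamma m.$$

From here on in this claim, walks and trees refer to $Z'$. Let $S_U$ be the set of active $s$ such that exactly one of $s,\pi_{Z'}(s)$ lies in $U$. If $U$ is overloaded, then $S_U=\emptyset$. In general $|S_U|\le\operatorname{load}(U)$, because $s$ and $\pi_{Z'}(s)$ are joined by a chain of pairs from $\pi_Z$ and $M$, and different chains share no pair. So $|S_U|\le\lambda w_U$ for every cluster.

Suppose that $q$ is recorded with value $z$. Then $z>0$, since otherwise all distances would vanish, contrary to (9). Expand the identity

$$\frac qz=\frac1{\lambda z}\sum_U\Delta(e_U)\Big(\lambda w_U-|S_U|+\sum_{s\in S_U}\ \sum_{C\text{ leaf of }s}C\Big)$$

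into conjunctions. This defines an observation. At a state $\nu$, it fixes a marked $e^+$ with probability at least

$$\frac1{\lambda z}\sum_{s\notin Z'}\nu\Big[G_s\sum_{U:\,s\in S_U}\Delta(e_U)\Big].$$

The links in the inner sum connect $s$ to $\pi_{Z'}(s)$. Each leaf in $G_s$ gives these two ends different values, so the inner sum is at least one on that leaf. This statement involves at most $(h+2)+(2h+3)=k$ variables. The probability is therefore at least $\nu[G_{Z'}]/(\lambda z)$, which proves the claim.

*Trials.* A trial starts with $Z=\emptyset$ and $B=N$. While $B>T(\rho(\pi_Z)+m)$, it performs a *round*: it records the test of Claim 2 and, if $\lambda z\le B/2$, replaces $(Z,B)$ by $(Z',\lambda z)$. The trial is abandoned if the loop has not ended after $8h$ rounds.

By Markov's inequality, a round halves $B$ with probability at least $1/2$. There can be at most $h$ halvings. So the expected number of rounds is at most $2h$, and the trial is abandoned with probability at most $1/4$.

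By Claim 2 and (8), the expected final value of $\Phi_Z$ is at most $8h\gamma m=\eta m/64$. Thus, with probability at least $1/2$, the loop ends in a state $\mu$ with

$$B\le T(c+m),\qquad\mu[\Phi_Z]\le\eta m/16,\qquad\text{where }c=\rho(\pi_Z).$$

Otherwise the trial ends without success. In such a state, we distinguish three cases.

*Case 1: $\mu[Y]\ge(1-\eta)D$.* The goal has been reached.

*Case 2: $c<m/4$.* Record the test (T2) for $d$. Its expected value is at most $c$. With probability at least $1/2$ its value is at most $m/2$, and then we replace $M$ by the new pairing.

*Case 3: neither case applies.* Put $\varphi=(c+D)/2$. Then $\varphi\ge D$, $\varphi\ge m/8$ and $c+m\le10\varphi$. Claim 1 gives

$$\mu[G_Z]\ge\varphi-(1-\eta)\varphi-\eta\varphi/2=\eta\varphi/2.$$

As $B\le10T\varphi$, one observation reaches the goal with probability at least $\eta/(20T)$.

Each trial therefore reaches the goal or halves $m$ with probability at least $\eta/(40T)$, whatever happened before. The value $m$ can be halved at most $h$ times. If we repeat trials until the goal is reached, their expected number is at most $40T(h+1)/\eta$. By Markov's inequality, stopping after $\lceil40T(h+1)/\eta^2\rceil$ trials leaves a failure probability of at most $\eta$. □

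### 3.3. The rounding property

The next proposition allows some arcs to be charged only in proportion to their flow. We need this to handle arbitrarily many common nodes.

**Proposition 7.** *Let $\ell\in\{1,\dots,N\}$ and $\varepsilon\in(0,1)$. Let $f$ be a flow of size at most $\sqrt N$ whose divergence $d$ is recorded with value $D$. Divide its arcs into ordinary arcs, which must have $f_e\le\ell$, and special arcs. Put*

$$H=\sum_{e\text{ ordinary}}e^+,\qquad\Lambda=\sum_{e\text{ special}}f_ee^+.$$

*Let $\Psi$ be quadratic, and suppose that every state $\nu$ for the system has $\nu[\Psi]\ge0$ and $\nu[\Psi]\ge\nu[e^+]$ for all special $e$. There is $j_0=(h/\varepsilon)^{O(1)}$ such that every $j$-certified state $\mu$ with $j\ge j_0$ and $\mu[\Lambda]\le\ell$ satisfies*

$$\mu[H+\Lambda/\ell+\Psi]\ge\lceil D/\ell\rceil-\varepsilon.$$

*In particular, if there are no special arcs, then $\mu[H]\ge\lceil D/\ell\rceil-\varepsilon$.*

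*Proof.* Put $\Gamma=H+\Lambda/\ell$. We have

$$\ell\Gamma-d=\sum_{e\text{ ordinary}}\big((\ell-f_e)e^++f_ee^-\big)+\sum_{e\text{ special}}f_ee^-.\tag{10}$$

Hence every state has $\nu[\Gamma]\ge D/\ell>\lceil D/\ell\rceil-1$. Call $\nu$ *good* if $\nu[\Gamma+\Psi]\ge\lceil D/\ell\rceil-\varepsilon/2$. A state in which a special $e^+$ is fixed is good. By (8), it suffices to reach a good state with probability at least $1-\varepsilon/2$. We may assume that $\mu[\ell\Gamma-d]\le\ell$, since otherwise $\mu$ is good.

*Step 1: subtracting a recorded integer.* Reverse every ordinary arc with $f_e>\ell/2$, and give it the value $\ell-f_e$. This leaves the right-hand side of (10) unchanged. Call the new flow $g$, and let $H'$ be the sum of $e^+$ over its ordinary arcs. Let $\theta$ be the sum of $e^+-e^-$ over the reversed arcs, taken in their original orientation. Then $g$ has divergence $d-\ell\theta$, and $H=H'+\theta$. From (10) and $\mu[\Lambda]\le\ell$, we obtain

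$$\mu[H']\le2,\qquad\sum_eg_e\rho(e)\le2\ell.$$

Apply Lemma 4 to the arcs of $g$, with multiplicities $g_e$. Let $\theta_0$ be the test (T4) for $d$, $\ell$ and the resulting hierarchy. Since $|d(U)-\ell\theta(U)|\le\operatorname{load}(U)$ and $\theta(U)$ is an integer,

$$n_U:=\big|\theta(U)-\lfloor d(U)/\ell\rceil\big|\le2\operatorname{load}(U)/\ell.$$

The coefficients of $\theta$ sum to zero, so telescoping gives $\theta=\sum_U\theta(U)(e_U^+-e_U^-)$. Take $n_U$ suitably oriented copies of each link $e_U$. They form a multiset $\mathcal V$ of *virtual* arcs with

$$\theta-\theta_0=\sum_{e\in\mathcal V}(e^+-e^-),\qquad\rho(\mathcal V)\le\frac2\ell L(2\ell+1)\le6L.$$

Add the virtual arcs to $g$, each with value $\ell$. The resulting flow has divergence $d-\ell\theta_0$ and size at most $(4h+5)\sqrt N\le N/2$. Moreover,

$$\Gamma=\theta_0+H'+\sum_{e\in\mathcal V}(e^+-e^-)+\Lambda/\ell.\tag{11}$$

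Record $\theta_0$, with value $\tau\in\mathbb Z$, and then record $d-\ell\theta_0$ by (T1).

*Step 2: deleting arcs.* We now delete arcs one at a time. A deleted arc is either an ordinary or virtual arc with $e^+$ fixed, or a virtual arc with $e^-$ fixed. Let $J$ be the number of deletions of the first kind minus the number of the second kind. After each deletion, record the divergence of the remaining flow by (T1), and let $D'$ be its value.

Let $\Gamma'$ be the sum of the terms in (11) that belong to remaining arcs. At the current state $\nu$,

$$\nu[\Gamma]=\tau+J+\nu[\Gamma'],\qquad D'\ge D-\ell\tau-\ell J.$$

Thus $\nu$ is good if $\nu[\Gamma']\ge\lceil D'/\ell\rceil-\varepsilon/2$. As in (10), we also have

$$\ell\,\nu[\Gamma']\ge D'+\sum_{e\text{ remaining, not virtual}}g_e\,\nu[e^-].\tag{12}$$

Put $p=\lceil4(6L+2)/\varepsilon\rceil$ and $\eta=\varepsilon/(4p)$. We proceed according to the sign of $D'$.

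*Case 1: $D'=0$.* The state is good by (12).

*Case 2: $D'>0$.* Apply Lemma 6 to the remaining flow, with all arcs marked. Unless it fails, it fixes some $e^+$. If $e$ is special, the state is good. Otherwise delete $e$.

*Case 3: $D'<0$.* Apply Lemma 6 to the reverse of the remaining flow, with the virtual arcs marked. If it fixes $e^-$ for a virtual arc, delete that arc. In its other successful outcome, the sum in (12) is at least $(1-\eta)|D'|$. Then

$$\nu[\Gamma']\ge\eta D'/\ell\ge\eta(\lceil D'/\ell\rceil-1)\ge\lceil D'/\ell\rceil-\eta,$$

so the state is good.

We give up if an application of Lemma 6 fails, or after $p$ deletions. The first event has probability at most $p\eta=\varepsilon/4$. In the second event, the polynomial $H'+\Delta(\mathcal V)$ has value at least $p$. Its value is always nonnegative, and it is initially at most $6L+2$. By (8) and Markov's inequality, this event also has probability at most $\varepsilon/4$. □

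## 4. Enforcing the inequalities

We first specify the system for the multicut polytope. The variables are the $y_{uv}$, including $y_{vv}$, two variables $\mathbf0$ and $\mathbf1$, and one variable for every product of two or three literals in the $y_{uv}$.

The system $\mathcal C$ contains (2). It also forbids the conjunctions that contradict a triangle inequality, the definition of a product variable, or the intended values of $y_{vv}$, $\mathbf0$ and $\mathbf1$. Its binary solutions correspond to the feasible multicuts. We take $N=\Theta(n^6)$ large enough. All flows built on this system have size at most $2n^2\le\sqrt N$.

For all $o,o'\in V_n$, the list (T5) contains:

- the sums $\sum_{v\in J}y_{ov}$ over intervals $J\subseteq V_n$;
- the form $\sum_{v\notin A}y_{ov}-\sum_{v\in A}y_{ov}$, where $A=\{v:\mu[y_{ov}]\ge1/2\}$;
- the demands

$$\sum_{v\in V_n}x_v-p\,\mathbf1-(n-p)\,\mathbf0\qquad(0\le p\le n),\tag{13}$$

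where either $x_v=y_{ov}$ for all $v$, or $x_v$ is the variable for $y_{ov}y_{o'v}$ for all $v$.

### 4.1. General PBC inequalities

**Proposition 8.** *Let $\varepsilon\in(0,1)$. There is $j_1=(\varepsilon^{-1}\log n)^{O(1)}$ such that every $j$-certified state $\mu$ with $j\ge j_1$ satisfies $\mu[a^Ty]\ge2r-8\varepsilon$ for every PBC inequality (4).*

*Proof.* Put $\ell=|Q^r|$. As in the triangular reduction of [26], bypass inner nodes of the $r-1$ longest paths until each has exactly $\ell$ inner nodes. By (1), this does not increase $\mu[a^Ty]$, and it preserves (5). We may thus assume that every path has at most $\ell$ inner nodes and that

$$|V|\ge b+1+(r-1)\ell.\tag{14}$$

Write $x_v=y_{i_1v}$ and $W=V_n\setminus V$, and identify node $v$ with variable $x_v$. For an inner node $v$ of a path with ends $i,i'$, let $z_v$ be the variable for $x_v(1-x_i)(1-x_{i'})$. Define a flow with the following arcs.

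- For $v\in W$, an ordinary arc $(x_v,\mathbf1)$ of value $1$.
- For $v\in I$, a special arc $(x_v,\mathbf0)$ of value $1$.
- For each inner node $v$, a special arc $(x_v,z_v)$ of value $1$.
- For each path with inner nodes $v_1,\dots,v_s$, where $s\ge1$, ordinary arcs $(z_{v_1},z_{v_2}),\dots,(z_{v_s},\mathbf0)$ of values $1,\dots,s$.

Its divergence is (13) with $p=|W|$. Let $H$ and $\Lambda$ be as in Proposition 7. With $i_{t+1}=i_1$, put

$$\Psi=\frac12\sum_{l=1}^t\Delta(i_l,i_{l+1}).$$

**Claim 1:** Every state $\nu$ satisfies $\nu[a^Ty]\ge2\nu[H+r\Psi]$, and $\nu[\Psi]\ge\nu[e^+]$ for each special arc $e$.

Consider a path $P$, directed from $i$ to $i'$. By (1), $\nu[y(P)]\ge\nu[\Delta(P)]$. Let $C_0=(1-x_i)(1-x_{i'})$, and let $H_P$ be the part of $H$ that belongs to $P$. The definition of the $z_v$ gives

$$\nu[H_P]=\nu\Big[C_0\sum_{e\in P}e^+\Big].$$

Since $\sum_{e\in P}(e^+-e^-)=x_i-x_{i'}$, we get $\nu[C_0\Delta(P)]=2\nu[H_P]$. The same identity gives $\nu[C\Delta(P)]\ge\nu[C]$ for $C=x_i(1-x_{i'})$ and for $C=x_{i'}(1-x_i)$. Consequently,

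$$\nu[y(P)]\ge2\nu[H_P]+\nu[\Delta(i,i')].$$

Summing over all paths proves the first assertion, because the arcs into $\mathbf1$ contribute nothing to $\nu[H]$.

For consecutive common nodes $i,i'$, the triangle inequality and $x_{i_1}=0$ give

$$2\nu[\Psi]\ge\nu[x_i+\Delta(i,i')+x_{i'}]=2\nu[1-C_0].$$

If $e$ is the special arc of a node in this block, then $\nu[e^+]\le\nu[1-C_0]$. This proves the claim.

It remains to show that $\mu[H+r\Psi]\ge r-4\varepsilon$.

Suppose first that $\ell=0$, so that $|I|\ge b+1$. We maintain an interval $J$ for which $\sum_{v\in J}x_v$ is recorded with a value greater than $|J\setminus I|$. By (2), we can start with $J=V_n$. Record the sums over both halves of $J$, and keep a half with the same property. This ends with a node $v\in I$ for which $x_v$ is fixed. By Claim 1 and (8), $\mu[\Psi]\ge1$, as required.

Now let $\ell\ge1$, so that $r\le n$. Record the divergence of the flow. By (2) and (14), its value satisfies $D\ge(r-1)\ell+1$. Call a state $\nu$ *settled* if at least one of the following holds:

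$$\text{(i) }\nu[H+r\Psi]\ge r,\qquad\text{(ii) }\nu[\Lambda]\le\tfrac12r\ell\,\nu[\Psi],\qquad\text{(iii) }\nu[\Psi]\le\varepsilon/n.$$

**Claim 2:** A settled $j$-certified state with $j\ge j_0$ satisfies $\nu[H+r\Psi]\ge r-2\varepsilon$.

Assume that (i) fails. From $\nu[H+\Lambda/\ell]\ge D/\ell>r-1$, we get $\nu[r\Psi-\Lambda/\ell]<1$. Under (ii), this gives $\nu[\Lambda]<\ell$, so Proposition 7 applies. Since $r\ge2$,

$$\nu[H+r\Psi]\ge\nu[H+\Psi+\Lambda/\ell]\ge r-\varepsilon.$$

Under (iii), Claim 1 gives $\nu[\Lambda]\le n\nu[\Psi]\le\varepsilon$. Proposition 7 then yields $\nu[H+\Psi]\ge r-2\varepsilon$. This proves the claim.

**Claim 3:** A strategy with $O(\log(2n/\varepsilon))$ moves reaches a settled state with probability at least $1-2\varepsilon/n$.

For $A\subseteq V_n$, let

$$\operatorname{dist}_A=\sum_{v\notin A}x_v+\sum_{v\in A}(1-x_v).$$

We maintain a set $A$ for which the linear part of $\operatorname{dist}_A$ is recorded. Let $B$ be the value of $\operatorname{dist}_A+|A\triangle W|$. We start with $A=\emptyset$, so that $B\le2n$. At all times, $B\ge\nu[\operatorname{dist}_W]\ge D\ge1$.

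Let $\nu$ be the current state, and suppose that it is unsettled. Then $\nu[H]<r$ and $\nu[\Psi]<1$. Put $R=r\ell+\nu[\Lambda]$. The part of the flow that starts in $V$ shows that $\nu[\sum_{v\in V}x_v]\le\nu[\ell H+\Lambda]\le R$. Therefore

$$\nu[\operatorname{dist}_W]=2\nu\Big[\sum_{v\in V}x_v\Big]-D\le2R.$$

If $B>24R$, we make an *update*. The set $A'=\{v:\nu[x_v]\ge1/2\}$ minimizes $\nu[\operatorname{dist}_{A'}]$. Hence $\nu[\operatorname{dist}_{A'}]\le2R$, and so $|A'\triangle W|\le4R$. Record the corresponding test (T5). The new value of $B$ has expectation at most $6R$, so it is at most $B/2$ with probability at least $1/2$. We adopt $A'$ only in that event.

If $B\le24R$, we *sample*. Write $(\operatorname{dist}_A+|A\triangle W|)/B$ as a sum with one literal for each $v\in V_n$ and one constant for each $v\in A\triangle W$, all of weight $1/B$. Each $v\in V$ contributes the literal $x_v$ or a constant. Split that term according to the values of the two ends of the special arc of $v$, and observe. A special $e^+$ becomes fixed with probability at least

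$$\frac{\nu[\Lambda]}B\ge\frac{\nu[\Lambda]}{24(r\ell+\nu[\Lambda])}\ge\frac{\nu[\Psi]}{72}.\tag{15}$$

The last step uses $\nu[\Psi]<1$ and the failure of (ii). When a special $e^+$ is fixed, $\Psi$ has value at least $1$, so the state is settled.

The number $B$ can be halved at most $\log_2(2n)$ times. By the Chernoff bound, we can give up after $O(\log(2n/\varepsilon))$ updates and lose probability at most $\varepsilon/n$.

Let $\kappa_s$ be the expectation of the following quantity: the value of $\Psi$ after the $s$-th sample if that sample is made and leaves an unsettled state, and zero otherwise. We have $\kappa_1\le1$. By (8) and (15), $\kappa_{s+1}\le\frac{71}{72}\kappa_s$. Hence $\kappa_s\le(\varepsilon/n)^2$ for some $s=O(\log(2n/\varepsilon))$. Unsettled states violate (iii), so the probability of being unsettled after $s$ samples is at most $\varepsilon/n$. This proves the claim.

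Claims 2 and 3, together with (8) and $r\le n$, give

$$\mu[H+r\Psi]\ge(1-2\varepsilon/n)(r-2\varepsilon)\ge r-4\varepsilon.\qquad\square$$

### 4.2. Strengthened PBC inequalities

**Proposition 9.** *Every $j$-certified state $\mu$ with $j\ge\max\{j_0,j_1\}+2$ gives the left-hand side of every inequality (6) a value of at least $2r-8\varepsilon$.*

*Proof.* Observe $y_{i_1i_2}$. If it is fixed to $0$, the left-hand sides of (4) and (6) have the same value, and Proposition 8 applies.

Suppose that it is fixed to $1$. Let $x_v$ be the variable for $y_{i_1v}y_{i_2v}$, which indicates that $v$ lies in neither of the shores of $i_1$ and $i_2$. Record (13) with $p=n-|V|$, and let $\nu$ be the resulting state. From $x_v\ge y_{i_1v}+y_{i_2v}-1$ and (2), the recorded value satisfies $D\ge|V|-2b$. Thus

$$\lceil D/\ell\rceil\ge r-1-\lfloor(b-1)/\ell\rfloor=r-\bar r.$$

Send one unit from $x_v$ to $\mathbf1$ for each $v\notin V$, and one unit from $x_v$ to $\mathbf0$ for each $v\in I$. Send one unit from each inner node along the later inner nodes of its path and then to $\mathbf0$. All arcs have value at most $\ell$, and we declare them ordinary. Proposition 7 gives $\nu[H]\ge r-\bar r-\varepsilon$.

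For each node $v$, exactly one of $1-y_{i_1v}$, $1-y_{i_2v}$ and $x_v$ equals $1$. So every edge $uv$ satisfies the following inequality, which involves only a bounded number of variables:

$$2y_{uv}\ge\Delta(y_{i_1u},y_{i_1v})+\Delta(y_{i_2u},y_{i_2v})+\Delta(x_u,x_v).$$

Sum it along a path $P$ from $i_1$ to $i_2$, and apply $\nu$. The first two sums on the right are at least $1$ each. The third is $2\nu[H_P]$, because $x_{i_1}=x_{i_2}=0$. Hence $\nu[y(P)]\ge1+\nu[H_P]$.

The set $E\setminus\{i_1i_2\}$ consists of $r+r'$ such paths. The left-hand side of (6) therefore has value at least

$$(r+r')+(r-\bar r-\varepsilon)+(\bar r-r')=2r-\varepsilon.$$

Now apply (8). □

*Proof of Theorem 1.* Choose $j$ as in Propositions 8 and 9 for the tolerance $\varepsilon/8$. Apply Proposition 5 to the polynomials $\pm(y_e-y^*_e)$. In its first outcome, $y^*_e=\mu[y_e]$ for a convex combination $\mu$ of $j$-certified states, so the assertion is correct. Its second outcome is a valid inequality $c^T(y-y^*)\le-1$, which $y^*$ violates.

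For the second task, apply Proposition 5 to the single polynomial $\omega-w^Ty$, for integers $\omega$. The first outcome must occur for $\omega=\|w\|_1$, and the second for $\omega=-\|w\|_1-1$. Binary search finds an $\omega$ that gives the first outcome while $\omega-1$ gives the second. The integer optimum is then at least $\omega$, and the point $(\mu[y_e])_e$ has the required properties. □

### 4.3. Rounded capacity inequalities

*Proof of Theorem 3.* We may assume that $\ell\le Q$. Use a variable $x_v$ for each customer and a variable $x_0$ for the depot. Take $N=\Theta(Q^4)$ large enough, and leave (T5) empty.

For each $D\in\{1,\dots,Q\}$, let the system consist of $x_0=0$ and $\sum_vq_v(x_v-x_0)=D$. Choose $j$ as in Proposition 7 for the tolerance $\varepsilon/4$. Apply Proposition 5 to

$$2\lceil D/\ell\rceil-\varepsilon-\sum_e\xi^*_e\Delta(e).$$

If its second outcome occurs for every $D$, then no rounded capacity inequality is violated by $\varepsilon$ or more.

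Otherwise we obtain a convex combination $\mu$ of certified states, for some $D$. Consider any feasible solution $\xi$. Send the demand of each customer along its route to the depot. This flow has size at most $Q^2$ and values at most $\ell$, and telescoping along each route gives $\sum_e\xi_e\mu[\Delta(e)]=2\mu[H]$. By Proposition 7,

$$\sum_e\mu[\Delta(e)]\,\xi_e\ge2\lceil D/\ell\rceil-\varepsilon/2.$$

This inequality is therefore valid, and $\xi^*$ violates it. □

## 5. Lower bounds

### 5.1. Separation is NP-hard

We use the hardness of the traveling salesman problem with distances one and two on Hamiltonian instances [18, 23], in the following form. For some rational $\gamma\in(0,1)$, it is NP-hard to distinguish Hamiltonian graphs on $p$ nodes from graphs on $p$ nodes in which every union of node-disjoint paths has at most $(1-\gamma)p$ edges. We may assume that $p$ is large.

*Proof of Theorem 2(a).* Given such a graph $G_0$, construct a graph $G_1$ with six nodes $c_v,c'_v,s_v^1,s_v^2,u_v^1,u_v^2$ for each node $v$. Join $s_v^1$ and $s_v^2$ to both $c_v$ and $c'_v$. Join $u_v^1$ and $u_v^2$ to $c'_v$, and to $c_w$ for every neighbor $w$ of $v$. Put

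$$n=6p,\qquad b=n-2,\qquad\sigma=\gamma/48,\qquad\alpha=\frac{12}{(4+\sigma)n}.$$

Let $y_e=\alpha$ on the edges of $G_1$, and $y_e=2\alpha$ elsewhere. Since $2\alpha\le1$ and $(n-1)\alpha\ge2$, this point lies in $[0,1]^{E_n}$ and satisfies (1)–(3).

If a PBC inequality has $Q^r=\emptyset$, then $|I|\ge b+1$, and the inequality is a sum of cycle inequalities. Otherwise (5) forces $r=2$, $V=V_n$ and $|Q^1|=1$.

In that case, a block with $j\in\{0,1,2\}$ inner nodes accounts for $1+j$ nodes and $2+j$ edges, counted with multiplicity. Call the block *perfect* if $j=2$ and all its edges belong to $G_1$. If $\kappa$ blocks are imperfect, then

$$a^Ty\ge\alpha(4n+\kappa)/3,\tag{16}$$

with equality when $\kappa=0$.

A Hamiltonian cycle of $G_0$ yields such a PBC with $\kappa=0$, whose common nodes are the $c_v$ and $c'_v$. Its inequality is violated by $\varepsilon_0=4\sigma/(4+\sigma)$.

Now suppose that $G_0$ is of the second kind, and consider any such PBC. Call $v$ *intact* if none of its six nodes lies in an imperfect block. At least $p-4\kappa$ nodes are intact.

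A common node in two perfect blocks has four neighbors in $G_1$. So, for intact $v$, the nodes $s_v^1,s_v^2$ are inner nodes. Since $t\ge n/3\ge3$, they lie in the unique block between $c_v$ and $c'_v$. The other block at $c'_v$ has inner nodes $u_v^1,u_v^2$, and it ends at $c_{w(v)}$ for some neighbor $w(v)$ of $v$.

Thus $v$ and $w(v)$ are consecutive in the cyclic order that $I$ induces on $\{w:c_w\in I\}$. Different intact nodes give different gaps of this order. After deleting at most one of the edges $vw(v)$, we obtain node-disjoint paths in $G_0$. Hence $p-4\kappa-1\le(1-\gamma)p$, and so $\kappa\ge\gamma p/8=\sigma n$. By (16), $a^Ty\ge4$, so all PBC inequalities hold. □

### 5.2. Extended formulations are large

Fix $\varepsilon\in(0,1)$. Consider the matrix with entries

$$|\delta(S)\cap M|-1+\varepsilon,\tag{17}$$

indexed by the odd node sets $S$ and the perfect matchings $M$ of $K_{2r}$. Braun & Pokutta [6, Theorem 3.1], extending Rothvoß [24], proved that its nonnegative rank is $2^{\Omega(r)}$. The same bound for its positive semidefinite rank is the main result of [21].

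We also use the factorization theorem for nested sets [5, 15]. Suppose that a set contains given points, satisfies given inequalities, and has a linear or semidefinite extended formulation of size $s$. Then the matrix of slacks of those inequalities at those points has nonnegative or positive semidefinite rank, respectively, at most $s+1$.

*Proof of Theorem 2(b).* We may assume that $\varepsilon>0$. Fix two nodes $i_1,i_2$. Each perfect matching $M$ of the other $4r$ nodes defines a PBC with the $2r$ paths $(i_1,u,v,i_2)$, $uv\in M$, where each matching edge is oriented arbitrarily. Condition (5) holds with equality, and $|V|=2b-4$. By [26, Theorem 22], the inequality defines a facet.

Let $X$ consist of $2r-1$ of these $4r$ nodes. Its complement has $b$ nodes, so $\delta(X)$ is a feasible multicut. It cuts a path twice if the path meets $X$, and otherwise not at all. The slack of $a^Ty\ge2r-\varepsilon$ is therefore

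$$|X|+|\delta(X)\cap M|-2r+\varepsilon=|\delta(X)\cap M|-1+\varepsilon.$$

Divide the $4r$ nodes into the nodes of $K_{2r}$ and $r$ fixed pairs. Extend each perfect matching of $K_{2r}$ by all the fixed pairs. Extend each odd set to size $2r-1$ by adding whole fixed pairs. The resulting slacks form the matrix (17), and the theorem follows. □

## 6. Concluding remarks

The PBC inequalities are hard to separate and have no small extended formulation, yet they can all be enforced to any fixed additive tolerance in quasi-polynomial time. What makes this possible is that the disjunctions in Definition 2 are chosen from the fractional solution. The exponents are large, and we do not propose the algorithm as a replacement for separation heuristics in practice.

Two questions remain open. The first is whether polynomial time suffices for fixed $\varepsilon$. The second is whether the tolerance can be removed, or made inverse polynomial, in quasi-polynomial time. In our proof, the main obstacle to the latter is Case 3 of Proposition 7, where a small amount of flow on virtual arcs can remain undetected.
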